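# From Convex Programming to Payoff Games: A Quasi-Polynomial Cutting Plane Method for Floating Point Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a cutting plane method whose cost depends on the length of floating point exponents rather than on their values. Let a convex set in $\mathbb R^n$ be given by a separation oracle. Assume that it contains a box with centre $x^*$, where $|x_i^*|\le 2^R$, and half widths $\varepsilon(|x_i^*|+2^{-R})$. We find a point of the set deterministically, in the Turing model, in time $n^{O(\log n)}$ times a polynomial in $\log R$, $\log(1/\varepsilon)$ and the length of the oracle's answers. The bound for the ellipsoid method is polynomial in $R$, and hence exponentially worse in this parameter. The proof reverses Schewe's translation of payoff games into linear programmes. It turns the convex problem into a game on exponents, in which an adversary reveals a single index per move, and solves this game. The same algorithm solves the inequality systems of mean payoff games when they are known only through an oracle for violated inequalities. Our bound is quasi-polynomial in the dimension. We leave open whether it can be made polynomial, and show that this question is the same for the convex problem and for the game.

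## 1 Introduction

This paper connects two problems: solving convex programmes whose solutions are too long to be written out in binary, and solving mean payoff games whose moves are known only through an oracle.

**Convex programming** owes much of its complexity theory to the fact that a separation oracle suffices to find a point of a convex set [1]. The ellipsoid method and its successors assume that the set contains a small ball inside a known large ball. Their running time is polynomial in the dimension and in the logarithm of the ratio of the radii. In effect, they search among fixed point numbers.

This is a serious restriction. Every solution to Khachiyan's system $x_1\ge2$, $x_{i+1}\ge x_i^2$ has exponentially many digits (see [2]), although some solutions have a short floating point representation. The natural floating point assumption is that the set contains a box of *relative* width $\varepsilon$ at some unknown scale between $2^{-R}$ and $2^R$, which may differ from coordinate to coordinate. Numbers with $p$ mantissa bits and $e$ exponent bits correspond to $\varepsilon=2^{-p}$ and $R=2^e$. The classical bounds are then polynomial in $p$ but exponential in $e$. Exact methods for linear programmes in the oracle model [3] depend on the logarithm of a condition number, which can be equally large.

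**Payoff games** show that large exponents can hide hard combinatorial problems. Schewe [4] translated parity and mean payoff games into linear programmes by the substitution $v\mapsto b^v$. His coefficients are exponentially long in binary, so he placed the result in the unit cost model. He also argued that the complexity of such discrete problems is unlikely to depend on the cost model. The connection has since been developed for tropical polyhedra [5] and semidefinite programmes [6].

For explicitly listed instances, the questions raised in [4] were answered in 2026. Quasi-polynomial algorithms for mean payoff games [7] and for contractions in the maximum norm [8] were followed by a strongly polynomial algorithm for linear programming and a polynomial algorithm for contractions [9–11]. Strongly polynomial bounds for the games are given in [12].

These algorithms read all constraints, or evaluate a map in all coordinates. A separation oracle offers much less. It returns one inequality of its own choice, and it may keep objecting to the same few variables while hiding all other constraints. The volume argument of Chen, Li and Yannakakis [13] adapts to this setting, but takes time exponential in the dimension. I know of no earlier algorithm for separation oracles that is subexponential in both $n$ and $\log R$.

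**The reduction** in this paper takes logarithms where Schewe takes powers. It leads to a *cut game*, in which we propose a vector of exponents and are told one coordinate that does not have the largest error. We show the following.

- The cut game with exponents in a range $H$ can be solved in time $n^{O(\log n)}\operatorname{poly}(\log H)$ (Theorem 1).
- Under the box assumption, convex feasibility with a separation oracle can be solved in time $n^{O(\log n)}\operatorname{poly}(\log R,\log(1/\varepsilon))$, for oracle answers of polynomial length (Theorem 2). The result extends to convex minimisation (Corollary 1).
- Systems of mean payoff inequalities in $n$ variables can be solved in quasi-polynomial time from an oracle for violated inequalities, however many inequalities there are (Corollary 2).
- Conversely, every algorithm for the convex problem solves the cut game (Proposition 2).

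The main step turns a procedure that finds a coordinate outside the $k$ largest errors into one that finds a coordinate outside the $2k$ largest. It borrows balanced query points from [13], recursion on the reliability of answers from [8], and weighted guesses about a few coordinates from the recursive markets of [9–11]. What is new is that the recursion consumes and produces a *single* index, so that it never needs information about the remaining coordinates.

A second step removes $\log H$ from the base of the quasi-polynomial bound. It combines the compression of Frank and Tardos [14] with the marking argument of Fan and Kim [15]. The passage from linear cuts to a small coordinate follows the idea of Chubanov's rescaling method [16]. Apart from the ellipsoid method and [14], the proofs are self-contained.

## 2 Oracles, Inequalities and Games

We write $[n]=\{1,\dots,n\}$. Absolute values, maxima and inequalities of vectors are taken componentwise, and $\log$ has base 2. The *spread* of a vector $z$ is $\operatorname{sp}(z)=\max_jz_j-\min_jz_j$. In running time bounds we assume $n\ge2$. All algorithms are deterministic, and time is counted in bit operations.

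**Floating point numbers.** A floating point number is $m2^e$, where the integers $m$ and $e$ are written in binary. Products of such numbers can be computed exactly. By dropping small terms, a sum can be computed up to $\eta$ times the sum of the absolute values of its terms, in time polynomial in the input length and $\log(1/\eta)$. The same precision is available for quotients.

**Boxes and oracles.** Let $R\ge2$ be an integer, let $\varepsilon\le1$ be a power of two, and put $\delta=\varepsilon/8$. An *$(\varepsilon,R)$-box* is a set
$$\{x\in\mathbb R^n : |x_i-x_i^*|\le\varepsilon(|x_i^*|+2^{-R})\text{ for all }i\},\qquad\text{where } |x_i^*|\le2^R\text{ for all }i .$$

A *separation oracle* for a convex set $K$ receives a floating point vector $x$. It either *accepts* $x$, or returns a floating point vector $a\ne0$ with
$$a^T(y-x)\le\delta\,|a|^T(|x|+|y|)\qquad\text{for all }y\in K. \tag{1}$$
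An exact separating hyperplane satisfies (1). So does its normal after rounding each entry to $O(\log(1/\delta))$ significant bits. Our task is to find an accepted point. For an oracle that accepts only points of $K$, this is a point of $K$.

**Basic inequalities.** A *basic inequality* with *head* $i$ and *weights* $b_j\in\mathbb Z\cup\{\infty\}$ has the form
$$z_i\le\max_j\,(z_j-b_j),$$
and its variables range over $\mathbb R\cup\{-\infty\}$. A mean payoff game gives one such inequality for each vertex of the Maximiser and one for each edge leaving a vertex of the Minimiser. A vertex has non-negative value if, and only if, it is finite in some solution [4, Lemma 2].

An inequality remains satisfied when variables other than its head are increased. Hence the maximum of two solutions is a solution, and so is every translate of a solution by a multiple of $\mathbf 1$. The following facts are standard (cf. [5, 17]).

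**Lemma 1.** *Let $S$ be a finite system of basic inequalities whose finite weights lie in $[-W,W]$.*

*(a) If $S$ has a real solution, then it has one in $\{0,\dots,nW\}^n$. The existence of a real solution is unaffected by a change of the finite weights that preserves the sign of every sum of at most $n$ weights.*

*(b) If $S$ is minimal without a real solution, then no two of its inequalities have the same head, and each head is $-\infty$ in every solution.*

*Proof.* (a) A real vector satisfies an inequality if, and only if, $z_j-z_i\ge b_j$ for some $j$. Thus $S$ has a real solution if, and only if, we can choose one edge $i\to j$ of finite weight $b_j$ per inequality without creating a simple cycle of positive weight. A solution is then obtained by letting $z_j$ be the greatest weight of a possibly empty path ending in $j$.

(b) Suppose that two inequalities have head $i$. Omitting either of them gives real solutions $z$ and $z'$, which we translate so that $z_i=z_i'$. Then $\max(z,z')$ solves $S$, a contradiction.

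Next, suppose that the set $F$ of finite coordinates of a solution $z$ contains a head. The inequalities with heads outside $F$ form a proper subsystem, so they have a real solution $z'$. For large $t$, the real vector $\max(z,z'-t\mathbf 1)$ solves $S$, again a contradiction. □

**The cut game.** In each move, the *Searcher* names a vector $u\in\mathbb Z^n$. The *Opponent* either concedes or answers with an index $i$. A vector $z$ is *consistent* with the move $(u,i)$ if
$$z_i-u_i+1\le\max_j\,(z_j-u_j). \tag{2}$$
If a real vector $z$ is consistent, then so is $\lfloor z\rfloor$.

An algorithm for the Searcher *solves the game with range $H$*, where $H\ge2$, if against every Opponent it halts in one of two situations: the Opponent has conceded, or no integer vector of spread at most $H$ is consistent with all moves. All our procedures stop as soon as the Opponent concedes. For $n=1$, one move suffices.

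If $u$ violates a basic inequality with head $i$, then every real solution to that inequality is consistent with $(u,i)$. A system $S$ therefore defines an Opponent, who concedes when $u$ solves $S$ and otherwise names the head of a violated inequality. By Lemma 1(a), solving this game with range $nW$ decides whether $S$ has a real solution. If $S$ is listed and has none, we can extract a minimal such subsystem by testing its inequalities for removal one at a time.

Finally, we need to round rational vectors without losing strict inequalities.

**Lemma 2.** *For $p\in\mathbb Q^n$ we can compute in polynomial time an integer vector $\hat p$ with $\lfloor p\rfloor\le\hat p\le\lceil p\rceil$ such that, for every $s\in\mathbb Z^n$,*
$$s_j-\hat p_j>s_i-\hat p_i\quad\text{implies}\quad s_j-p_j\ge s_i-p_i+\tfrac1n .$$

*Proof.* On the circle $\mathbb R/\mathbb Z$, the coordinates of $p$ leave a gap of length at least $\frac1n$. Hence there is a $\theta\in[0,1)$ for which all fractional parts of $p+\theta\mathbf 1$ lie in $[0,1-\frac1n]$. Take $\hat p=\lfloor p+\theta\mathbf 1\rfloor$. The rounding errors of any two coordinates differ by at most $1-\frac1n$. □

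## 3 Reduction

We first solve the cut game in time $(n\log H)^{O(\log n)}$ (Subsection 3.1), and then make the dependence on $\log H$ polynomial (Subsection 3.2). Subsection 3.3 turns a separation oracle into an Opponent. Subsection 3.4 derives the results on minimisation and on games, and Subsection 3.5 gives the translation in the opposite direction.

### 3.1 Doubling the Rank

Fix the range $H$. A *$k$-selector* is a procedure that receives $u\in\mathbb Z^n$, makes some moves, and returns an index $c$ with the following property. For every $z\in\mathbb Z^n$ of spread at most $H$ that is consistent with these moves, at least $k$ indices $j$ satisfy
$$z_j-u_j>z_c-u_c .$$
A single move is a 1-selector. If an $n$-selector returns, then no such $z$ exists, and the game is solved.

We build a $2k$-selector from a $k$-selector. For its input $u$, put
$$G=H+\operatorname{sp}(u)+1,\qquad \gamma=\frac1{2n},\qquad q=\lceil\log(16n^2)\rceil ,$$
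and let
$$T=16n^2(q+1)\lceil\log(2n^2G)\rceil .$$

A *guess for the index $c$* consists of indices $j_0=c$ and $j_1,\dots,j_q\in[n]$, together with numbers $y_0,\dots,y_q\in[0,G]$. Intuitively, it claims that the error of $j_a$ at $u$ exceeds the error of $c$ by about $y_a$.

We equip the guesses for $c$ with the uniform probability measure. Each guess carries a weight, which is initially 1. Let $w_c$ be the integral of the weight over the guesses for $c$, and let $\nu_c$ be the weighted measure, normalised to total mass 1.

The *height* of a guess at $p\in\mathbb R^n$ is
$$h(p)=\max\{0,\;y_0-p_{j_0},\;\dots,\;y_q-p_{j_q}\}.$$
The guess is *exposed to $i$ at $p$* if $y_a-p_i>h(p)-\gamma$ for some $a$ with $j_a=i$.

As we have no influence on the index that the $k$-selector returns, we need a point at which every index exposes a substantial mass of guesses. Such a point is found by minimising the convex function
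$$\Phi(p)=\sum_{c=1}^n\int h(p)\,d\nu_c+\frac1{2n}\sum_{j=1}^np_j .$$

**Lemma 3.** *Let $p\in[0,G]^n$ minimise $\Phi$ on $[0,G]^n$ up to an additive error $\gamma/(4n)$. Then, for every index $i$,*
$$\sum_c\nu_c(\text{exposed to $i$ at $p$})\ge\frac1{4n}.$$

*Proof.* We first show that the minimum over the cube is the minimum over $\mathbb R^n$. Suppose that the least coordinate of a point is $-t<0$, attained at $c$. Every guess for $c$ has height at least $t$ there. Adding $t$ to all coordinates lowers these heights by exactly $t$, raises no height, and increases the linear term by only $t/2$. Afterwards, reducing the coordinates above $G$ to $G$ changes no height and does not increase the linear term.

Now lower $p_i$ by $\gamma$. The height of a guess exposed to $i$ grows by at most $\gamma$, and the other heights do not change. If $X$ denotes the sum in the statement, then
$$-\frac{\gamma}{4n}\le\Phi(p-\gamma e_i)-\Phi(p)\le\gamma X-\frac{\gamma}{2n}.$$
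The claim follows. □

The new selector performs $T$ rounds of three steps.

1. Compute $p$ as in Lemma 3, and round it to $\hat p$ by Lemma 2.
2. Call the $k$-selector on $u+\hat p$, and let $i$ be the index it returns.
3. Halve the weight of every guess that is exposed to $i$ at $p$.

It then returns an index $c$ for which $w_c$ is least.

**Lemma 4.** *This procedure is a $2k$-selector.*

*Proof.* If $X_c$ is the exposed $\nu_c$-mass in a round, then the round multiplies $w_c$ by $1-X_c/2$. By Lemma 3, it multiplies $\prod_cw_c$ by at most $e^{-1/(8n)}$. The returned index $c$ therefore satisfies
$$w_c\le e^{-T/(8n^2)}. \tag{3}$$

Let $z\in\mathbb Z^n$ have spread at most $H$ and be consistent with all moves. Put
$$s_j=(z_j-u_j)-(z_c-u_c),\qquad B=\{c\}\cup\{j:s_j>0\}.$$
Assume for contradiction that fewer than $2k$ indices have $s_j>0$, so that $|B|\le2k$.

For a tuple $J=(j_1,\dots,j_q)\in B^q$, call a guess for $c$ with these indices *accurate* if $y_a\in[s_{j_a},s_{j_a}+\gamma]$ for $a=0,\dots,q$. As $0\le s_j\le G-1$ on $B$, the accurate guesses of each tuple have measure
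$$n^{-q}(\gamma/G)^{q+1}\ge(2n^2G)^{-(q+1)} .$$
We say that a round *affects* $J$ if it halves the weight of some accurate guess of $J$.

Consider a round with point $p$ and answer $i$. By the property of the $k$-selector and Lemma 2, there is a set $A$ of at least $k$ indices with
$$s_j-p_j\ge s_i-p_i+2\gamma\qquad\text{for all }j\in A. \tag{4}$$
If the round affects $J$, then the definitions of exposure and accuracy give
$$s_i-p_i+2\gamma>\max\{0,\;s_{j_1}-p_{j_1},\;\dots,\;s_{j_q}-p_{j_q}\}. \tag{5}$$

Together, (4) and (5) have two consequences. First, every $j\in A$ has $s_j\ge s_j-p_j>0$, because $p\ge0$. Thus $A\subseteq B$. Second, no entry of $J$ belongs to $A$. Since $|A|\ge|B|/2$, the round affects at most a fraction $2^{-q}\le1/(16n^2)$ of the tuples in $B^q$.

Some tuple is therefore affected in at most $T/(16n^2)$ rounds. Its accurate guesses show that
$$w_c\ge(2n^2G)^{-(q+1)}\,2^{-T/(16n^2)}\ge2^{-T/(8n^2)},$$
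where the last step uses the choice of $T$. This contradicts (3). □

**Proposition 1.** *The cut game with range $H$ can be solved in time $(n\log H)^{O(\log n)}$.*

*Proof.* We apply Lemma 4 $\lceil\log n\rceil$ times, starting from a single move, and call the resulting selector on $u=0$. As $\hat p\in[0,G]^n$, the parameter $G$ at most doubles from a call to its subcalls. Hence $G\le2n(H+1)$ and $T=O(n^2\log n\log(nH))$ throughout. The total number of rounds is $(n\log H)^{O(\log n)}$.

It remains to implement a round. We store the weights implicitly, as the list of earlier pairs $(p,i)$. Fix one of the $n^{q+1}$ choices of indices for a guess, and a rational point at which $\Phi$ is to be evaluated. There are $O(Tq^2)$ hyperplanes, of the forms $y_a=\text{const}$ and $y_a-y_b=\text{const}$, that cut $[0,G]^{q+1}$ into cells on which the weight is constant and the height is affine. Listing the faces of this arrangement and subdividing barycentrically gives $(Tq)^{O(q)}$ simplices, over which we integrate exactly.

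Thus each $w_c$, and each value of $\Phi$, can be computed in time $(nT)^{O(q)}$ times a polynomial in the bit lengths. The ellipsoid method minimises $\Phi$ to the required accuracy with polynomially many evaluations [1, Section 4.3]. As $\Phi$ is $(n+1)$-Lipschitz in the maximum norm, we can round the result to a point of the cube with $O(\log(nG))$ bits per coordinate. Bit lengths therefore do not accumulate between rounds. □

*Remark 1.* If we take $q=n$ instead, then some tuple lists all of $B$ and is never affected. One application of the construction then solves the game with $O(n^3\log(nH))$ moves, in exponential time. As for contractions [13], polynomially many moves suffice, and the difficulty lies in computing them.

### 3.2 Compressing the Range

To make the dependence on $\log H$ polynomial, we use Proposition 1 only on numbers of $\operatorname{poly}(n)$ bits. These are supplied by the theorem of Frank and Tardos [14]:

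> Given $b\in\mathbb Z^m$ and $n$, one can compute in polynomial time a vector $b'\in\mathbb Z^m$, with entries of $O(m^3+m^2\log n)$ bits, such that $\lambda^Tb$ and $\lambda^Tb'$ have the same sign for all $\lambda\in\mathbb Z^m$ with $\|\lambda\|_1\le n$.

Let $Q\subseteq\{-H,\dots,H\}$ contain $-H$ and $H$. A *gap* of $Q$ is the set of integers strictly between two consecutive elements of $Q$.

**Lemma 5.** *Let $|Q|=O(n^4)$. With $n^{O(\log n)}$ moves from $\{0,\dots,nH\}^n$, and in time $n^{O(\log n)}\operatorname{poly}(\log H)$, the Searcher can either make the Opponent concede or find at most $n^2$ gaps with the following property. For every consistent $z\in\mathbb Z^n$ of spread at most $H$, some difference $z_j-z_i$ lies in one of these gaps.*

*Proof.* We compress the elements $b$ of $Q$ to integers $b'$ by the theorem above. The largest absolute value $W'$ among them has $\operatorname{poly}(n)$ bits. We run the algorithm of Proposition 1 with range $nW'$ against a simulated Opponent.

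When the algorithm names $u'$, we compute a vector $u\in\{0,\dots,nH\}^n$ such that, for all $i\neq j$ and $b\in Q$,
$$u'_j-u'_i\ge b'\quad\text{implies}\quad u_j-u_i\ge b. \tag{6}$$
The required inequalities form a system of difference constraints whose compressed version is solved by $u'$. By Lemma 1(a), such a vector $u$ exists, and a longest path computation finds it.

We play $u$ against the real Opponent and receive an index $i$. For $j\ne i$, let $b_j$ be the least element of $Q$ greater than $u_j-u_i$, or $\infty$ if there is none. Put $b_i=\infty$. We record the *rounded inequality* with head $i$ and weights $b_j$, and its *compressed* version with weights $b_j'$, where $\infty'=\infty$. By (6), $u'$ violates the compressed inequality. We pass $i$ to the algorithm as the answer to $u'$.

If the real Opponent never concedes, then the compressed inequalities have no integer solution of spread at most $nW'$. By Lemma 1(a), they have no real solution. Using Proposition 1 again, we extract a minimal subsystem without a real solution, as described in Section 2. It has at most $n$ inequalities by Lemma 1(b). By Lemma 1(a), the corresponding rounded inequalities have no real solution either. For each finite weight $b_j>-H$ in these rounded inequalities, we output the gap immediately below $b_j$.

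Let $z$ be as in the statement. It violates one of these rounded inequalities, say the one obtained from the move $(u,i)$. By consistency there is an index $j$ with $z_j-z_i>u_j-u_i$, and the violation gives $z_j-z_i<b_j$. As $-H\le z_j-z_i\le H$, the weight $b_j$ is finite and greater than $-H$. No element of $Q$ lies strictly between $u_j-u_i$ and $b_j$, so $z_j-z_i$ lies in the gap below $b_j$. □

We do not learn which difference lies in which gap. As in [15], it suffices to favour all of them.

**Theorem 1.** *The cut game with range $H$ can be solved with $n^{O(\log n)}\log H$ moves from $\{0,\dots,nH\}^n$, in time $n^{O(\log n)}\operatorname{poly}(\log H)$.*

*Proof.* We maintain a mass $\mu(t)$ for each integer $t\in[-H,H]$, initially 1. Let $\Lambda$ be the total mass.

In each phase, $Q$ consists of $\pm H$ and the least integers at which the cumulative mass reaches the positive multiples of $\Lambda/(2n^4)$. Every gap then has mass at most $\Lambda/(2n^4)$. We apply Lemma 5 and double $\mu$ on the union of the gaps it returns. This multiplies $\Lambda$ by at most $1+1/(2n^2)$.

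Suppose that an integer vector $z$ of spread at most $H$ is consistent with $r$ phases. The product $\prod_{i\ne j}\mu(z_j-z_i)$ at least doubles in each phase, and it never exceeds $\Lambda^{n^2}$. Thus
$$2^r\le(2H+1)^{n^2}e^{r/2},$$
which gives $r<6n^2\ln(2H+1)$. We can therefore halt after $O(n^2\log H)$ phases.

After $r$ phases, $\mu$ is piecewise constant with $O(rn^2)$ pieces and values at most $2^r$. The sets $Q$ can hence be computed in polynomial time. □

### 3.3 From Linear Cuts to Moves

We now turn a separation oracle for $K\subseteq\mathbb R^n$ into an Opponent. To remove signs and constant terms, we use the $N=2n+1$ coordinates $V=\{0,\pm1,\dots,\pm n\}$. For $X\in\mathbb R^V$, write $X^+=(X_1,\dots,X_n)$ and $X^-=(X_{-1},\dots,X_{-n})$.

The *lift* of an $(\varepsilon,R)$-box with centre $x^*$ is the positive vector $Z$ with
$$Z_0=1,\qquad Z_{\pm i}=\max\{\pm x_i^*,0\}+2^{-R-1}.$$
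Thus $Z^+-Z^-=x^*$, and the half widths of the box are $\varepsilon m^*$, where $m^*=Z^++Z^-$. The vector $\lfloor\log Z\rfloor$ has spread at most $2R+2$.

A move $u$ fixes a scale for each coordinate. At this scale, ordinary fixed point computation suffices.

**Lemma 6.** *Given $u\in\mathbb Z^V$, we can either find an accepted point or compute an index $v\in V$ such that $\log Z$ is consistent with $(u,v)$ for the lift $Z$ of every $(\varepsilon,R)$-box in $K$. This takes $O(n^2\log(n/\delta))$ oracle calls, and time polynomial in $n$, $\log(1/\delta)$ and the lengths of $u$ and of the oracle's answers.*

*Proof.* Fix a box in $K$ with lift $Z$. Let $\zeta\in(0,1]^V$ be the vector with entries $Z_v2^{-u_v}$, divided by its largest entry. We have to find an index $v$ with $\zeta_v\le\frac12$. The computation below does not depend on the choice of the box.

*Generating a cut.* Let $\xi\in[\frac1{4N},2]^V$ be rational. Put
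$$Y_v=2^{u_v}\xi_v,\qquad x=\frac{Y^+-Y^-}{Y_0},\qquad m=\frac{Y^++Y^-}{Y_0}.$$
We query a floating point vector $\hat x$ with $|\hat x-x|\le\delta m$, for which $O(\log(1/\delta))$ mantissa bits suffice. If it is accepted, we stop. Otherwise we receive $a\neq0$, and we put $M=|a|^Tm>0$.

Apply (1) to the point $y$ of the box with $y_i=x_i^*+\varepsilon\operatorname{sgn}(a_i)m_i^*$. As $|y|\le2m^*$, $|x|\le m$ and $\varepsilon=8\delta$, we obtain
$$a^Tx^*+6\delta|a|^Tm^*\le a^T\hat x+\delta|a|^T|\hat x|\le a^Tx+3\delta M .$$
The linear form
$$\lambda(X)=a^T(X^+-X^-)+6\delta|a|^T(X^++X^-)-(a^Tx+3\delta M)X_0$$
therefore satisfies $\lambda(Z)\le0$ and $\lambda(Y)=3\delta MY_0$.

Let $\lambda_v$ be its coefficients, and put $c_v=\lambda_v2^{u_v}/(MY_0)$. Then
$$c^T\zeta\le0,\qquad c^T\xi=3\delta,\qquad \sum_v|c_v|\xi_v\le(1+6\delta)+(1+3\delta)\le4 .$$
In particular, $\|c\|_1\le16N$.

The denominator $MY_0$ is a sum of non-negative terms. Each $c_v$ is a sum of $O(n)$ terms that, after division by this denominator, have absolute value $O(N)$. We can hence compute a rational vector $\tilde c$, with $O(\log(N/\delta))$ bits per entry, such that $\|\tilde c-c\|_1\le\delta/2$. It satisfies
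$$\tilde c^T\zeta\le\delta/2,\qquad \tilde c^T\xi\ge2\delta,\qquad \|\tilde c\|_1\le17N. \tag{7}$$

*Collecting cuts.* We run the central cut ellipsoid method [1, Theorem 3.2.1] on the cube $[\frac1{4N},2]^V$. A trial point outside the cube is cut off by a facet. A trial point $\xi$ inside the cube is cut off by a new inequality $\tilde c^TX\le\delta$, which it violates by (7).

Put $\rho=\delta/(34N)$. Unless a point is accepted, after $O(N^2\log(1/\rho))$ steps we have a list $C$ of vectors $\tilde c$ such that
$$P'=\{X\in[\tfrac1{4N},2]^V:\tilde c^TX\le\delta\text{ for all }\tilde c\in C\}$$
has volume at most $\rho^N$.

*Finding the index.* By (7), $\zeta$ belongs to the polytope
$$P=\{X\in[0,1]^V:\tilde c^TX\le\delta/2\text{ for all }\tilde c\in C\}.$$
Suppose that, for every $v$, some point of $P$ has $X_v>\frac12$. The average of these $N$ points lies in $P$, and all its coordinates are at least $\frac1{2N}$. Since $17N\rho=\delta/2$, the cube of half width $\rho$ around this average lies in $P'$. This contradicts the volume bound.

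Some coordinate $v$ is therefore at most $\frac12$ throughout $P$. We find it by solving $N$ linear programmes with short rational data. □

**Theorem 2.** *Let $K\subseteq\mathbb R^n$ be a convex set that is given by a separation oracle and contains an $(\varepsilon,R)$-box. Given $n$, $\varepsilon$ and $R$, an accepted point can be found with*
$$n^{O(\log n)}\cdot\log R\cdot\log(2/\varepsilon)$$
*oracle calls, in time*
$$n^{O(\log n)}\cdot\operatorname{poly}\big(\log R,\ \log(1/\varepsilon),\ \ell\big),$$
*where $\ell$ bounds the length of the oracle's answers. Each coordinate of a query has $O(\log(nR/\varepsilon))$ bits. If $K$ contains no such box, the algorithm still halts within these bounds.*

*Proof.* We solve the cut game in dimension $N$ with range $2R+2$ by Theorem 1. Lemma 6 provides the Opponent, who concedes when a point is accepted. The vector $\lfloor\log Z\rfloor$ is consistent with all answers and has spread at most $2R+2$, so the Opponent must concede.

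The moves have entries of size $O(nR)$, which bounds the lengths of the queries. None of the resource bounds in Theorem 1 and Lemma 6 uses the existence of the box. □

### 3.4 From Feasibility to Optimisation and Games

Theorem 2 extends to minimisation, with the guarantee that is customary in floating point computation: the result is at least as good as some small relative perturbation of any competing point that has a box around it in $K$.

Let $f:\mathbb R^n\to\mathbb R$ be convex. Assume that an oracle compares the values of $f$ at two floating point vectors. Assume also that, for a given vector, it returns a floating point vector $a$ with $|a-g|\le\delta|a|$ for some subgradient $g$ of $f$ at that vector.

**Corollary 1.** *If $K$ contains an $(\varepsilon,R)$-box, then we can find, within the bounds of Theorem 2, an accepted point $x$ such that $f(x)\le\max_{y\in D}f(y)$ for every $(\varepsilon,R)$-box $D\subseteq K$.*

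*Proof.* We run the algorithm of Theorem 2. Whenever a point is accepted, we record it and answer with its approximate subgradient $a$ instead. If $a=0$, the point minimises $f$, and we stop. Otherwise the algorithm halts without an acceptance, and we return the best recorded point.

Suppose that no recorded point satisfies the claim for some box $D\subseteq K$. At every recorded point $x$, we then have $g^T(y-x)\le0$ for all $y\in D$, and hence (1) for all $y\in D$. All answers are thus those of a separation oracle for $D$ that accepts no query. This contradicts Theorem 2. □

For basic inequalities, no box assumption is needed, and we obtain an exact result.

**Corollary 2.** *Let $S$ be a system of basic inequalities in $n$ variables, with finite weights in $[-W,W]$, where $W\ge2$. Suppose that an oracle, given $u\in(\mathbb Z\cup\{-\infty\})^n$, either confirms that $u$ solves $S$ or returns a violated inequality. Then we can compute, in time $n^{O(\log n)}\operatorname{poly}(\log W)$, a solution that is finite in every variable that is finite in some solution.*

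*Proof.* We maintain a set $F$, initially $[n]$, outside of which all solutions are $-\infty$. We solve the cut game on $F$ with range $nW$, padding each move with $-\infty$. The oracle acts as the Opponent, and the head of each inequality it returns lies in $F$.

If the oracle confirms a solution, we are done. Otherwise the returned inequalities, restricted to $F$, have no real solution. We extract a minimal such subsystem using Theorem 1. By Lemma 1(b), its heads are $-\infty$ in every solution, so we remove them from $F$ and repeat. This happens at most $n$ times. If $F$ becomes empty, the only solution is $-\infty$ everywhere. □

In terms of games, Corollary 2 computes the 0 mean partition on $n$ vertices of the Minimiser, each of which may have exponentially many successors owned by the Maximiser.

### 3.5 The Reverse Translation

Schewe's substitution shows that nothing is lost in passing from convex sets to the cut game.

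**Proposition 2.** *An algorithm that finds an accepted point under the assumptions of Theorem 2 within a given time bound yields, with polynomial overhead, an algorithm for the cut game with range $H$. It is used in the same dimension, with $\varepsilon=\frac14$ and $R=O(Hn\log n)$.*

*Proof.* Put $\kappa=\lceil\log4n\rceil$, $s=n(\kappa+2)$ and $R=sH$. We run the algorithm for its allotted time, and answer a query $x$ as follows.

If some $x_i\le0$, we return $a=-e_i$. Otherwise, we put $t_j=\lfloor\log x_j\rfloor$, round the vector $t/s$ by Lemma 2, and play the result. If the Opponent answers $i$, we return the vector $a$ defined by
$$a^Ty=2^{-t_i}y_i-2^{-\kappa}\sum_j2^{-t_j}y_j .$$
As $1\le2^{-t_j}x_j<2$ for all $j$, we have $a^Tx>0$.

Suppose that the Opponent never concedes, and that an integer vector $z$ of spread at most $H$ is consistent with all moves. Translate $z$ into $[0,H]^n$, and let $D$ be the $(\frac14,R)$-box with centre $x_j^*=2^{sz_j}$. Every $y\in D$ satisfies $\frac12x^*\le y\le\frac32x^*$.

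For each move, Lemma 2 provides an index $j$ with $2^{-t_j}x_j^*\ge2^{\kappa+2}\,2^{-t_i}x_i^*$. Hence $a^Ty\le0<a^Tx$ for all $y\in D$. All our answers are thus those of a separation oracle for $D$, and no query was accepted. This contradicts the correctness of the algorithm. □

Together with Lemma 6, this shows that the convex problem has a polynomial time algorithm if, and only if, the cut game has one.

## 4 Example

We illustrate one move for the set
$$K=\{(x_1,x_2): x_1\ge2^{100},\ x_2\ge x_1^2\}.$$
For readability, we omit the coordinates for negative parts and the terms in $\delta$, and lift a point to $Z=(1,x_1,x_2)$.

Suppose that the Searcher plays $u=(0,100,150)$. The trial point $\xi=(1,1,1)$ stands for $x=(2^{100},2^{150})$. The oracle may reject it with the tangent
$$2^{100}x_1\le x_2+2^{198}.$$
In the scaled coordinates $\zeta_v$, which are proportional to $Z_v2^{-u_v}$, this inequality reads
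$$\zeta_1\le\tfrac14\zeta_0+2^{-50}\zeta_2 .$$
The last coefficient can be rounded to zero at negligible cost. On the unit cube the inequality forces $\zeta_1<\frac12$, so the Opponent answers with the index 1. By (2), the Searcher learns the basic inequality
$$z_1\le\max\{z_0+99,\ z_2-51\}$$
about $z=\log Z$.

Such an answer justifies lowering one exponent by 1. A search that only does this can need a number of moves proportional to $R$. Theorem 1 needs a number proportional to $\log R$.

To see the size of this difference, consider Khachiyan's system in $n$ variables. It contains the box with centre $x_i^*=2^{2^{i+1}-2}$ for $\varepsilon=\frac18$ and $R=2^{n+1}$, because $x_1^*=4$ and $x^*_{i+1}=4(x_i^*)^2$. Every feasible point has a coordinate with at least $2^{n-1}$ binary digits, whereas $\log R=n+1$.

This particular system is easily solved by hand. But the bound $n^{O(\log n)}$ continues to hold after adding any convex constraints with a polynomial time separation oracle, however many there are, provided that a box with $\log R$ and $\log(1/\varepsilon)$ polynomial in $n$ remains.

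## 5 Discussion

Schewe's reduction has two features that turn out to be sufficient in general: its numbers have short exponents, and it tolerates small relative errors. By Theorem 2, every convex feasibility problem that has these features, in the form of a box and an efficient separation oracle, can be solved in quasi-polynomial time without unit cost arithmetic. Neither linearity nor an explicit list of constraints is needed.

The result has two limitations. First, the box replaces the inner ball of the ellipsoid method, and we do not decide exact feasibility for arbitrarily thin sets. Second, the dependence on the dimension is not polynomial. Where the exponents are small, the classical cutting plane methods are therefore faster, as are the algorithms of [9, 12] for explicitly listed games.

Whether the factor $n^{O(\log n)}$ can be made polynomial remains open. By Remark 1, the number of oracle calls is no obstacle. By Proposition 2, the question is a purely combinatorial one about the cut game.
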